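\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Equivalence in Model Aggregation:\\
A Short Proof of the Characterization of VaR and ES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mao, Wang and Wu characterized the Value-at-Risk (VaR) and the Expected
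Shortfall (ES) by requiring that the worst-case risk over a convex polytope of
models equal the risk of its supremum in stochastic dominance. We give a short
and elementary proof of their theorem on all the spaces for which they state
it. One argument covers both risk measures. It uses no representation theorem,
and it treats bounded and unbounded losses together. The argument also shows
that the equivalence needs to be imposed only on segments joining a model to
the riskless one, provided that the risk measure is consistent with the order.
\end{abstract}

\section{Introduction}

A risk analyst often holds several plausible models for the same loss and has
to report one conservative number. Given a set $\F$ of distributions and a risk
measure $\rho$, \citet{MWW} compared two ways of doing so.
\begin{enumerate}[(i)]
\item The \emph{worst-case risk (WR) approach} reports $\sup_{F\in\F}\rho(F)$.
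\item The \emph{model aggregation (MA) approach} reports $\rho(\bigvee\F)$,
where $\bigvee\F$ is the least distribution that stochastically dominates all
members of $\F$.
\end{enumerate}
Their main theorem identifies, under three standard properties, the risk
measures for which (i) and (ii) agree on convex polytopes. These are the two
risk measures of banking regulation: the Value-at-Risk (VaR) for first-order
stochastic dominance, and the Expected Shortfall (ES) for the increasing convex
order.

The proof in \citet[Appendix F]{MWW} is the only one we know. It treats the two
orders separately, starting each time from a min-max representation of $\rho$
on bounded losses due to \citet[Theorem 4.5 and Corollary 5.9]{JXZ}. For VaR,
this involves a family of weak$^*$-compact sets of finitely additive measures;
for ES, a family of compact sets of distortion functions. After these families
have been analyzed, further arguments extend the conclusion to unbounded
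losses. The extension is delicate for VaR, because lower semicontinuity says
nothing useful about truncating a lower tail. This suggests two questions.
\begin{enumerate}[Q1.]
\item Can the theorem be derived directly from the axioms, with no
representation theorem and no separate treatment of bounded losses?
\item Do the two characterizations follow from the same argument?
\end{enumerate}

We answer both questions affirmatively. The main observation is that every
distribution on a suitable segment is dominated either by a fixed distribution
of nonpositive risk or by a fixed Bernoulli distribution. This bounds the WR
value, and hence the MA value, without any knowledge of the form of $\rho$.
Section \ref{sec:prelim} sets the notation. Section \ref{sec:main} states the
theorem, explains the argument and relates it to earlier work, and Section
\ref{sec:conclude} concludes. Complete proofs of both directions are in the
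appendices, and they use no result of \citet{MWW}.

\section{Preliminaries and notation}\label{sec:prelim}

We identify a distribution on $\R$ with its cumulative distribution function
(cdf). For $p\in[0,\infty)$, let $\M_p$ be the set of distributions with finite
$p$th moment, so that $\M_0$ contains all distributions. We write $\delta_x$
for the point-mass at $x$ and $B_q=(1-q)\delta_0+q\delta_1$ for a Bernoulli
distribution. Random variables are defined on a nonatomic probability space,
and $U$ is uniform on $(0,1)$. A \emph{convex polytope} is the set of all
mixtures of given distributions $F_1,\dots,F_n$, $n\ge1$.

\subsection{Stochastic orders and suprema}

We write $F\preceq_1G$ (respectively, $F\preceq_2G$) if
$\int f\dd F\le\int f\dd G$ for all increasing (respectively, increasing
convex) functions $f$ for which the integrals exist. Thus $F\preceq_1G$ implies
$F\preceq_2G$. Throughout, we fix $i\in\{1,2\}$ and $p\in[0,\infty)$, with
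$p\ge1$ if $i=2$. With $\pi_F(t)=\int(x-t)_+\dd F(x)$, we have the textbook
criteria \citep[Sections 1.A and 4.A]{SS}
\begin{equation}\label{eq:orders}
F\preceq_1G\iff F\ge G,\qquad\qquad F\preceq_2G\iff\pi_F\le\pi_G .
\end{equation}
A convex polytope $\F\subseteq\M_p$ has a supremum $\bigvee_i\F$ in
$(\M_p,\preceq_i)$, given by
\begin{equation}\label{eq:sup}
\bigvee\nolimits_1\F=\inf_{F\in\F}F,\qquad\qquad
\pi_{\bigvee_2\F}=\sup_{F\in\F}\pi_F .
\end{equation}
The same is true of any nonempty set bounded from above in $(\M_1,\preceq_i)$.
These formulas are classical \citep{KR,MS}, and we verify them in Appendix
\ref{app:classic}. The supremum of $\{F,G\}$, which is also that of the segment
between $F$ and $G$, is denoted by $F\vee_iG$.

\subsection{Risk measures}

For $\rho:\M_p\to\R$ and a random variable $X$ with distribution $F$, we write
$\rho(X)=\rho(F)$, and we use the orders for random variables in the same way.
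The following properties will be needed.
\emph{Translation invariance}: $\rho(X+c)=\rho(X)+c$ for $c\in\R$.
\emph{Positive homogeneity}: $\rho(cX)=c\rho(X)$ for $c>0$.
\emph{Lower semicontinuity}: $\rho(F)\le\liminf_n\rho(F_n)$ whenever
$F_n,F\in\M_p$ and $F_n\to F$ weakly.
\emph{$\preceq_i$-consistency}: $\rho(F)\le\rho(G)$ whenever $F\preceq_iG$.

For $\alpha\in(0,1)$, define
\[
\VaR_\alpha(F)=F^{-1}(\alpha)=\inf\{t:F(t)\ge\alpha\},\qquad
\ES_\alpha(F)=\frac1{1-\alpha}\int_\alpha^1F^{-1}(s)\dd s .
\]
Note that $\VaR_\alpha(F)\le t$ if and only if $F(t)\ge\alpha$. To treat the
two orders together, put
\[
R_\alpha=\VaR_\alpha\ \text{ if } i=1,\qquad\qquad
R_\alpha=\ES_\alpha\ \text{ if } i=2 .
\]
In both cases $R_\alpha$ is translation invariant and positively homogeneous,
$R_\alpha\ge\VaR_\alpha$, and $\alpha\mapsto R_\alpha(F)$ is left-continuous.
We also recall the formula of \citet{P00} and \citet{RU},
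\begin{equation}\label{eq:RU}
\ES_\alpha(F)=\min_{t\in\R}\phi_F(t),\qquad\text{where }\
\phi_F(t)=t+\frac{\pi_F(t)}{1-\alpha}.
\end{equation}
The minimum is attained at $t=\VaR_\alpha(F)$ and at every $t$ with
$F(t)=\alpha$; see Appendix \ref{app:classic}.

\section{Characterization of VaR and ES by equivalence in MA}\label{sec:main}

Following \citet{MWW}, we say that $\rho:\M_p\to\R$ satisfies
\emph{$\preceq_i$-cEMA} (equivalence in model aggregation for convex polytopes)
if
\begin{equation}\label{eq:cEMA}
\rho\left(\bigvee\nolimits_i\F\right)=\sup_{F\in\F}\rho(F)
\end{equation}
for every convex polytope $\F\subseteq\M_p$. The next result is their Theorem 6
when $p=1$, and their Theorems EC.1 and EC.2 for general $p$.

\begin{theorem}[Mao, Wang and Wu]\label{th:main}
Let $p\in[0,\infty)$ and $\rho:\M_p\to\R$.
\begin{enumerate}[(a)]
\item The mapping $\rho$ is translation invariant, positively homogeneous and
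lower semicontinuous and satisfies $\preceq_1$-cEMA if and only if
$\rho=\VaR_\alpha$ for some $\alpha\in(0,1)$.
\item For $p\ge1$, the mapping $\rho$ is translation invariant, positively
homogeneous and lower semicontinuous and satisfies $\preceq_2$-cEMA if and only
if $\rho=\ES_\alpha$ for some $\alpha\in(0,1)$.
\end{enumerate}
\end{theorem}

If $F\preceq_iG$, then $G$ is the supremum of the segment between $F$ and $G$,
so $\preceq_i$-cEMA implies $\preceq_i$-consistency. Theorem \ref{th:main}
therefore follows from the two propositions below. The first is the difficult
direction, under a weaker assumption than cEMA.

\begin{proposition}\label{prop:nec}
Suppose that $\rho:\M_p\to\R$ is translation invariant, positively homogeneous,
lower semicontinuous and $\preceq_i$-consistent, and that
\begin{equation}\label{eq:segment}
\rho(F\vee_i\delta_0)\le\sup_{\lambda\in[0,1]}
\rho\big(\lambda F+(1-\lambda)\delta_0\big)\qquad\text{for all }F\in\M_p .
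\end{equation}
Then $\rho=R_\alpha$ for some $\alpha\in(0,1)$.
\end{proposition}

\begin{proposition}\label{prop:suf}
For $\alpha\in(0,1)$, the risk measure $R_\alpha$ is lower semicontinuous and
satisfies $\preceq_i$-cEMA on $\M_p$. It also satisfies \eqref{eq:cEMA} for
every nonempty convex set bounded from above in $(\M_1,\preceq_i)$.
\end{proposition}

In particular, the theorem on $\M_1$ also holds with convex sets bounded from
above in place of convex polytopes, as stated by \citet{MWW}.

The proof of Proposition \ref{prop:nec} asks one question for each
$s\in(0,1)$: can a unit loss, occurring with probability $1-s$, be made
acceptable (that is, of nonpositive risk) by gains on the remaining event? If
it cannot, then $\rho\ge R_s$ by consistency (Lemma \ref{lem:lower}). If it
can, then \eqref{eq:segment} forces $\rho(B_q)\le R_s(B_q)$ for $q<1-s$ (Lemma
\ref{lem:upper}). The level $\alpha$ is the point at which the answer changes,
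and the upper bound passes from Bernoulli distributions to all distributions by
one truncation.

\begin{remark}\label{rem:credit}
Several ideas come from the proof of \citet{MWW}. They test cEMA on segments
between a two-point distribution and $\delta_0$, iterate an inequality for the
risk of Bernoulli distributions, use finiteness of $\rho$ at an unbounded loss
to control the limit, and compare general distributions with two-point ones.
There are two new ingredients here. The first is the dichotomy
\eqref{eq:dichotomy}, which replaces both representation theorems. The second
is to define the level through the set \eqref{eq:S}, in which the gains have an
arbitrary distribution. This removes the need to extend the result to unbounded
lower tails. Proposition \ref{prop:suf} is known; see \citet{ZF} for ES on
polytopes, \citet[Theorem 1]{MWW} for convex sets, and \citet{WZ} for lower
semicontinuity of ES. We prove the minimax equality in it by the familiar
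argument with Helly's theorem on the line.
\end{remark}

\begin{remark}
\citet{CMWW} and \citet{KZ} study max-stability,
$\rho(F\vee G)=\max\{\rho(F),\rho(G)\}$, and its countable version. Their
representations do not give Theorem \ref{th:main}. Max-stability requires the
worst case on a segment to occur at an endpoint, which cEMA does not, and ES is
not max-stable for $\preceq_2$. For axiomatizations of VaR and ES based on
other properties, see \citet{C09} and \citet{WZ}.
\end{remark}

\section{Concluding remarks}\label{sec:conclude}

The proof shows what each assumption contributes.
\begin{enumerate}
\item Equivalence in MA is used only through consistency and one application of
\eqref{eq:segment}. The bound on the WR value is the same for both orders. VaR
and ES differ because the suprema $F\vee_1\delta_0$ and $F\vee_2\delta_0$
differ.
\item Lower semicontinuity is used twice: to exclude $\alpha=0$, and to remove
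the truncation of the upper tail.
\item The assumption $p<\infty$ is used only to ensure that an exponential loss
has finite risk. The theorem fails for compactly supported distributions
\citep[Remark EC.3]{MWW}, and we do not address the characterization on that
space.
\end{enumerate}

\appendix

\section{Proofs of the classical formulas in Section \ref{sec:prelim}}
\label{app:classic}

\begin{proof}[Proof of \eqref{eq:sup}]
By \eqref{eq:orders}, it suffices to check that the formulas define a cdf $H$
in the relevant space. Let $\F$ be generated by $F_1,\dots,F_n\in\M_p$. Since
$F(t)$ and $\pi_F(t)$ are affine in $F$, the extrema in \eqref{eq:sup} may be
taken over $F_1,\dots,F_n$. Let $H=\min_jF_j$ if $i=1$. If $i=2$, let $H-1$ be
the right derivative of $\max_j\pi_{F_j}$, a convex function vanishing at
$+\infty$. In both cases $H$ is increasing and right-continuous, and
$H(t)\in\{F_1(t),\dots,F_n(t)\}$ for each $t$. Hence $H\in\M_p$, and for $i=2$
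integration gives $\pi_H=\max_j\pi_{F_j}$.

Now let $\F\subseteq\M_1$ contain $F_0$ and have an upper bound $G\in\M_1$. If
$i=1$, then $\inf_{F\in\F}F$ is increasing, right-continuous and lies between
$G$ and $F_0$, so it is in $\M_1$. If $i=2$, then $\pi=\sup_{F\in\F}\pi_F$ is
convex and lies between $\pi_{F_0}$ and $\pi_G$. Thus $\pi$ vanishes at
$+\infty$ and $\pi(t)+t$ stays bounded as $t\to-\infty$. It follows that
$H=1+\pi'_+$ is in $\M_1$ and $\pi_H=\pi$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:RU}]
We have $\int_\alpha^1(F^{-1}(s)-t)\dd s\le\int_0^1(F^{-1}(s)-t)_+\dd s
=\pi_F(t)$. Equality holds if $F^{-1}\le t$ on $(0,\alpha)$ and $F^{-1}\ge t$
on $(\alpha,1)$, as is the case when $t=F^{-1}(\alpha)$ or $F(t)=\alpha$.
\end{proof}

\section{Proofs for results in Section \ref{sec:main}}

\subsection{Necessity}

Let $\rho$ be as in Proposition \ref{prop:nec}. For either value of $i$, it is
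$\preceq_1$-consistent. Homogeneity gives $\rho(\delta_0)=0$, and hence
$\rho(\delta_1)=1$. Define $g(q)=\rho(B_q)\ge0$ and
\begin{equation}\label{eq:S}
S=\big\{s\in(0,1):\ \rho\big(sL+(1-s)\delta_1\big)\le0
\text{ for some $L\in\M_p$ supported in }(-\infty,0]\big\}.
\end{equation}
Let $Z$ be a standard exponential random variable. For $x>0$, the inequality
$x\id_{\{Z>x\}}\le Z$ gives $xg(e^{-x})\le\rho(Z)<\infty$. Therefore
\begin{equation}\label{eq:g0}
g(q)\to0\quad\text{as }q\downarrow0 .
\end{equation}

\begin{lemma}\label{lem:lower}
If $s\in(0,1)\setminus S$, then $\rho\ge R_s$ on $\M_p$.
\end{lemma}

\begin{proof}
Suppose that $\rho(F)<R_s(F)$ for some $F$. After a translation and a positive
scaling, we may assume that $\rho(F)=0$ and $R_s(F)=1$. With $X=F^{-1}(U)$, we
have
\[
Y:=\min\{X,0\}\id_{\{U\le s\}}+\id_{\{U>s\}}
\ \le\ X\id_{\{U\le s\}}+\id_{\{U>s\}}\ \preceq_i\ X .
\]
The last relation holds for $i=1$ because $X\ge1$ on $\{U>s\}$, and for $i=2$
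by Jensen's inequality, because $\E[X\mid U>s]=1$. Thus $\rho(Y)\le0$. The
distribution of $Y$ has the form in \eqref{eq:S}, so $s\in S$.
\end{proof}

Put $\kappa_s=0$ if $i=1$, and $\kappa_s=1/(1-s)$ if $i=2$.

\begin{lemma}\label{lem:upper}
If $s\in S$, then $g(q)\le\kappa_sq$ for all $q\in[0,1-s)$.
\end{lemma}

\begin{proof}
Take $W=sL+(1-s)\delta_1$ with $\rho(W)\le0$, as in \eqref{eq:S}. Since
$g(0)=0$, let $q\in(0,1-s)$, and put
\[
F=(1-q)L+q\delta_1,\qquad q'=\frac{sq}{1-q}\in(0,q).
\]
Each mixture $F_\lambda=\lambda F+(1-\lambda)\delta_0
=\lambda(1-q)L+(1-\lambda)\delta_0+\lambda q\delta_1$ satisfies
\begin{equation}\label{eq:dichotomy}
F_\lambda\preceq_1W\qquad\text{or}\qquad F_\lambda\preceq_1B_{q'} .
\end{equation}
Indeed, if $\lambda(1-q)\ge s$, keep the part $sL$ and move all other mass up
to $1$, which gives $W$. Otherwise $\lambda q<q'$, and
$F_\lambda\preceq_1B_{\lambda q}\preceq_1B_{q'}$. As $\rho(W)\le0\le g(q')$, it
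follows from \eqref{eq:segment} and \eqref{eq:dichotomy} that
\begin{equation}\label{eq:key}
\rho(F\vee_i\delta_0)\le g(q').
\end{equation}

Write $d(q)=g(q)-\kappa_sq$. If $i=1$, then $F\vee_1\delta_0=B_q$, and
\eqref{eq:key} reads $d(q)\le d(q')$. If $i=2$, let $K$ be the distribution of
$(\xi-q)/(1-q)$, where $\xi$ has distribution $B_q$. Then
\[
\pi_K(t)=\max\{q(1-t),\,-t,\,0\}\le\max\{\pi_F(t),\pi_{\delta_0}(t)\},
\qquad t\in\R,
\]
so $K\preceq_2F\vee_2\delta_0$. Now \eqref{eq:key} gives
$(g(q)-q)/(1-q)=\rho(K)\le g(q')$, that is,
\[
d(q)\le(1-q)g(q')-\frac{sq}{1-s}=(1-q)\,d(q').
\]
In both cases, $d(q)_+\le d(q')_+$ for all $q\in(0,1-s)$. The iterates $q_0=q$,
$q_{n+1}=q_n'$ decrease and satisfy $q_n\le q\,(s/(1-q))^n\to0$. Hence
$d(q)_+\le d(q_n)_+\le g(q_n)\to0$ by \eqref{eq:g0}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
Since $R_s(Z)\to\infty$ as $s\uparrow1$ and $\rho(Z)<\infty$, Lemma
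\ref{lem:lower} shows that $S$ is nonempty. Let $\alpha=\inf S<1$. If
$\alpha=0$, there are distributions $s_nL_n+(1-s_n)\delta_1$ of nonpositive
risk with $s_n\to0$. They converge weakly to $\delta_1$, contradicting lower
semicontinuity. Thus $\alpha\in(0,1)$. Letting $s\uparrow\alpha$ in Lemma
\ref{lem:lower}, and $s\to\alpha$ within $S$ in Lemma \ref{lem:upper}, we get
\begin{equation}\label{eq:two}
\rho\ge R_\alpha\qquad\text{and}\qquad
g(q)\le\kappa_\alpha q\quad\text{for }q\in[0,1-\alpha).
\end{equation}

It remains to show that $\rho(F)\le R_\alpha(F)$ for $F\in\M_p$. By
translation, assume that $F^{-1}(\alpha)=0$, and let $X=F^{-1}(U)$. Then
$R_\alpha(F)=0$ if $i=1$, and $R_\alpha(F)=\kappa_\alpha\E[X_+]$ if $i=2$. For
$u\in(\alpha,1)$, the random variable $X_u=X\id_{\{U\le u\}}$ is bounded from
above by some $b>0$. Put
\[
q=\p(X_u>0)\ \text{ if }i=1,\qquad\qquad q=\E[(X_u)_+]/b\ \text{ if }i=2 .
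\]
In both cases $q\le u-\alpha<1-\alpha$ and $X_u/b\preceq_iB_q$. The latter is
clear for $i=1$. For $i=2$, it holds because an increasing convex $f$ satisfies
$f(x)\le f(0)+(f(1)-f(0))x_+$ for $x\le1$. By \eqref{eq:two},
\[
\rho(X_u)\le b\,g(q)\le\kappa_\alpha bq\le R_\alpha(F).
\]
As $u\uparrow1$, we have $X_u\to X$ almost surely, and lower semicontinuity
gives $\rho(F)\le R_\alpha(F)$.
\end{proof}

\subsection{Sufficiency}

\begin{proof}[Proof of Proposition \ref{prop:suf}]
The sublevel sets $\{F:\VaR_s(F)\le t\}=\{F:F(t)\ge s\}$ are weakly closed by
the portmanteau theorem, so each $\VaR_s$ is lower semicontinuous. If
$F_n\to F$ weakly, then for large $n$ we have
$\VaR_s(F_n)\ge\VaR_\alpha(F_n)\ge\VaR_\alpha(F)-1$ for all $s\in[\alpha,1)$.
Fatou's lemma then gives lower semicontinuity of $\ES_\alpha$.

Let $\F$ be a convex set of either kind in the statement, $H=\bigvee_i\F$ and
$c=\sup_{F\in\F}R_\alpha(F)$. By \eqref{eq:orders} and \eqref{eq:RU},
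$R_\alpha$ is $\preceq_i$-consistent, so $c\le R_\alpha(H)<\infty$. We prove
that $R_\alpha(H)\le c$. If $i=1$, then $F(c)\ge\alpha$ for all $F\in\F$. Hence
$H(c)\ge\alpha$ by \eqref{eq:sup}, as required.

Let $i=2$. For $F\in\F$, the function $\phi_F$ in \eqref{eq:RU} is convex and
tends to $\infty$ at $\pm\infty$. Thus $I_F=\{t:\phi_F(t)\le c\}$ is a compact
interval, and it contains $\VaR_\alpha(F)$. Suppose that two of these intervals
are disjoint, say $\max I_F<t<\min I_G$. Then $G(t)<\alpha\le F(t)$, so some
mixture $M=\lambda F+(1-\lambda)G\in\F$ has $M(t)=\alpha$. This gives
\[
\ES_\alpha(M)=\phi_M(t)=\lambda\phi_F(t)+(1-\lambda)\phi_G(t)>c,
\]
a contradiction. The intervals therefore meet pairwise, and so they all contain
$t^*=\sup_{F\in\F}\min I_F$. By \eqref{eq:sup} and \eqref{eq:RU},
$\ES_\alpha(H)\le\phi_H(t^*)=\sup_{F\in\F}\phi_F(t^*)\le c$.
\end{proof}

\end{document}
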